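\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\large\bf The Karhunen--Lo\`eve basis is optimal in nonlinear reconstruction\\ up to a factor $9/4$}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\section{Introduction}
Mallat and Zeitouni \cite{MZ} asked whether the Karhunen--Lo\`eve basis minimizes the mean square error when a Gaussian vector is reconstructed from its $M$ largest coefficients. They proved that it does for $M=1$. For general $M$, Litvak and Tikhomirov \cite{LT} proved it up to an unspecified absolute constant. We show that the constant can be taken to be $9/4$, for every dimension, covariance and $M$. The comparison theorem behind the result of \cite{LT} cannot give a constant below $6$ (see the remarks at the end). We do not settle whether the constant is $1$.

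\section{The conjecture and the result}
Let $Y_1,\ldots,Y_N$ be independent centered Gaussian variables with variances $\sigma_1,\ldots,\sigma_N$. For an orthogonal matrix $T$ put $\bX=T\bY$. For $1\le M<N$, let $\cE(N,M,T)$ be the expected sum of the $N-M$ smallest of $X_1^2,\ldots,X_N^2$. Equivalently,
\begin{equation}\label{layer}
\cE(N,M,T)=\int_0^\infty E\big(\#\{i:X_i^2>\tau\}-M\big)_+\,d\tau .
\end{equation}
The Karhunen--Lo\`eve basis corresponds to $T=I$.

\begin{conjecture}[\cite{MZ}]
$\cE(N,M,I)\le\cE(N,M,T)$ for every orthogonal $T$.
\end{conjecture}

Our result is the following.

\begin{theorem}\label{main}
For all $1\le M<N$, all variances $\sigma_j\ge0$ and every orthogonal $T$,
$$\cE(N,M,I)\le\frac94\,\cE(N,M,T).$$
\end{theorem}

The argument of \cite{MZ} for $M=1$ removes the dependence by \v Sid\'ak's inequality and then applies majorization to the variances. Van Handel's example, recorded in \cite{MZ}, shows that the first step fails for $M=2$. In Section \ref{sec-dec} we show that the dependence can always be removed if the standard deviations are lowered to the diagonal entries of the square root of the covariance. In Section \ref{sec-maj} we pay for part of this loss with the gain from majorization. What remains is an estimate for independent variables, given in Section \ref{sec-ind}.

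We fix some notation. Let $g$ be a standard Gaussian variable with density $\varphi$, and let $h(z)=P(|g|>z)$ for $z\ge0$. We use the standard facts that the hazard rate $\lambda(z)=2\varphi(z)/h(z)$ is increasing and that $\lambda(z)\ge z$. By continuity we may assume that $d_j=\sqrt{\sigma_j}>0$ for all $j$. Put
$$p_j(t)=h(t/d_j),\qquad q_j(t)=1-p_j(t),\qquad f_j(t)=-p_j'(t).$$
Since $f_j$ decreases and $\lambda$ increases,
\begin{equation}\label{ifr}
q_j(t)\le tf_j(0),\qquad f_j(0)p_j(t)\le f_j(t).
\end{equation}
After multiplying $\bY$ by a constant, we may also assume that
\begin{equation}\label{norm}
\sum_{j=1}^Np_j(1)=M .
\end{equation}

For $p\in[0,1]^N$ let $G(p)=E(\sum_i\beta_i-M)_+$, where the $\beta_i$ are independent Bernoulli variables with means $p_i$. The function $G$ is symmetric and affine in each variable, and
\begin{equation}\label{dG}
\partial_iG(p)=P\Big(\sum_{l\ne i}\beta_l\ge M\Big)
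\end{equation}
is nondecreasing in $p$. Hence $G$ is concave in every direction $e_i-e_j$, and so it is Schur concave.

\section{Removing the dependence}\label{sec-dec}
Let $B=T\,{\rm diag}(d_1,\ldots,d_N)\,T^{t}$ be the positive square root of the covariance of $\bX$, and put
$$b_i=B_{ii}=\sum_jT_{ij}^2d_j,\qquad s_i=EX_i^2=\sum_jT_{ij}^2d_j^2 .$$

\begin{lemma}\label{count}
For every $t>0$,
$$E\big(\#\{i:|X_i|>t\}-M\big)_+\ge G\big(h(t/b_1),\ldots,h(t/b_N)\big).$$
\end{lemma}

The use of a quadratic form in the proof comes from Bang's lemma \cite{Bang}, and the passage to a symmetric matrix from Ball \cite{Ball}. The dimension count is the linear algebra method of weak saturation and bootstrap percolation; see \cite{Kalai,HHQ}.

\begin{proof}
We begin with a finite statement. Put any total order on $\Omega=\{1,\ldots,n\}^N$ and fix integers $1\le a_i\le n$. An $i$-line is a set of $n$ points of $\Omega$ that differ only in coordinate $i$. Let $\nu(\omega)$ be the number of $i$ for which at least $a_i$ points of the $i$-line through $\omega$ strictly precede $\omega$. Let $\nu_0(\omega)=\#\{i:\omega_i>a_i\}$. We claim that
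\begin{equation}\label{finite}
\sum_\omega(\nu(\omega)-M)_+\ge\sum_\omega(\nu_0(\omega)-M)_+ .
\end{equation}

Choose $c_1,\ldots,c_N\in\R^M$, any $M$ of which are linearly independent. Let $\mathcal V$ be the space of maps $F:\Omega\to\R^M$ such that, for every $i$, the restriction of $\langle F,c_i\rangle$ to each $i$-line is a polynomial in $\omega_i$ of degree less than $a_i$.

The monomials $\prod_i\omega_i^{\alpha_i-1}$, $\alpha\in\Omega$, are linearly independent on $\Omega$. The product of such a monomial with $v\in\R^M$ lies in $\mathcal V$ if $v\perp c_i$ for every $i$ with $\alpha_i>a_i$. Thus $\dim\mathcal V\ge\sum_\alpha(M-\nu_0(\alpha))_+$.

Suppose next that $F\in\mathcal V$ vanishes at all points preceding $\omega$. For each $i$ counted by $\nu(\omega)$, the polynomial $\langle F,c_i\rangle$ has $a_i$ zeros on the $i$-line through $\omega$, so it vanishes at $\omega$. Hence $F(\omega)$ lies in a fixed subspace of dimension $(M-\nu(\omega))_+$. Going through $\Omega$ in order gives $\dim\mathcal V\le\sum_\omega(M-\nu(\omega))_+$. Counting line by line shows that $\sum\nu=\sum\nu_0$, and (\ref{finite}) follows.

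Now let $z_a$, $1\le a\le n$, be the $a/(n+1)$ quantile of $g$, and put $x(\omega)=(z_{\omega_1},\ldots,z_{\omega_N})$. Order $\Omega$ by increasing $\langle Bx,x\rangle$, breaking ties arbitrarily. Since $B$ is symmetric, on each $i$-line this form equals $(Bx)_i^2/b_i$ plus a constant. So the points of the line with $|(Bx)_i|\le t$ come first. Their $i$-th coordinates lie in an interval of length $2t/b_i$, which has Gaussian measure at most $1-h(t/b_i)$. There are therefore at most
$$a_i=\min\big\{n,\ \lfloor(n+1)(1-h(t/b_i))\rfloor+1\big\}$$
of them. With this choice of $a_i$ we have $\#\{i:|(Bx(\omega))_i|>t\}\ge\nu(\omega)$, and (\ref{finite}) gives
$$n^{-N}\sum_\omega\big(\#\{i:|(Bx(\omega))_i|>t\}-M\big)_+\ge G(1-a_1/n,\ldots,1-a_N/n).$$
For uniform $\omega$, the vector $Bx(\omega)$ converges in law to $\bX$ as $n\to\infty$. The function being averaged is bounded and almost everywhere continuous, so the lemma follows.
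\end{proof}

\section{The majorization step}\label{sec-maj}
We use the representation of $|g|$ as $RW$, where $W$ is uniform on $[0,1]$ and $R$ is the length of an independent standard Gaussian vector in $\R^3$. For $\theta\ge1$ and $x>0$ put
$$\psi_\theta(x)=E\min(x^2W^2,\theta^2)=
\begin{cases}x^2/3,&x\le\theta,\\ \theta^2-2\theta^3/(3x),&x\ge\theta.\end{cases}$$
Let $H(x)=x^2/3$ for $x\le1$ and $H(x)=(2x-1)/3$ for $x\ge1$.

\begin{lemma}\label{jensen}
If $D$ is a positive random variable with $ED=b$ and $ED^2=s$, then for every $\theta\ge1$,
\begin{equation}\label{jen}
E\min\big(\psi_\theta(D),H(D)\big)\le\psi_1(\sqrt s)+\psi_\theta(b)-\psi_1(b).
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=s/b\ge b$, and for $0<x\le\rho$ let
$$F(x)=\psi_1(\sqrt{\rho x})+\psi_\theta(x)-\psi_1(x)\ge\psi_\theta(x).$$
The right side of (\ref{jen}) is $F(b)$. The function equal to $3\theta x/8$ for $x\le4\theta/3$ and to $\psi_\theta(x)$ for $x\ge4\theta/3$ is a concave majorant of $\psi_\theta$. If $b\ge4\theta/3$, Jensen's inequality therefore proves (\ref{jen}). So assume that $b\le x_1:=\min(\rho,4\theta/3)$.

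Put $\kappa(x)=H(x)/x$. Let $\kappa_\theta(x)=\psi_\theta(x)/x$ for $x\le4\theta/3$, and $\kappa_\theta(x)=3\theta/8$ for larger $x$. Both functions are concave, and $\psi_\theta(x)\le x\kappa_\theta(x)$. Under the probability measure with density $D/b$, the mean of $D$ is $\rho$. By Jensen's inequality for this measure, the left side of (\ref{jen}) is at most $kb$, where $k=\min(\kappa(\rho),\kappa_\theta(\rho))$. It remains to show that $F(x)\ge kx$ on $(0,x_1]$.

First let $x\le\min(\theta,\rho)$. We check that $F(x)\ge\kappa(\rho)x$. If $\rho\le1$, this is an equality. If $\rho>1$ and $x\ge1$, it follows from the identity
$$3\Big(\frac{F(x)}x-\kappa(\rho)\Big)=\big(\rho^{-1/2}-x^{-3/2}\big)^2+\frac{(x-1)^3(x+1)}{x^3}.$$
If $\rho>1$ and $x<1$, then $F(x)=\psi_1(\sqrt{\rho x})\ge xF(1)\ge\kappa(\rho)x$, because $y\mapsto\psi_1(\sqrt y)$ is concave and vanishes at $0$.

Finally, if $\theta<x_1$, then on $[\theta,x_1]$ the function
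$$F(x)=\psi_1(\sqrt{\rho x})+\theta^2-1-\frac{2(\theta^3-1)}{3x}$$
is concave. We have just seen that $F(\theta)\ge k\theta$, and $F(x_1)\ge\psi_\theta(x_1)=x_1\kappa_\theta(\rho)\ge kx_1$. Hence $F(x)\ge kx$ on this interval too.
\end{proof}

We can now give a lower bound that does not depend on $T$. Write $p(t)=(p_1(t),\ldots,p_N(t))$ and
$$u(t)=G(p(t)),\qquad \pi_j(t)=\partial_jG(p(t)),\qquad J=\int_1^\infty u(t)\,dt .$$
Let $A(s)=E\min(sg^2,1)$. By (\ref{norm}),
\begin{equation}\label{defa}
a:=\sum_jA(d_j^2)-M=\int_0^12t\Big(\sum_jp_j(t)-M\Big)dt=\sum_jE\big(Y_j^2;|Y_j|\le1\big).
\end{equation}
For $t\ge1$ put $t'=t+0.7(t-1)$ and
$$\varepsilon_j(t)=\int_t^{t'}\big(f_j(x)-f_j(t')\big)dx\ge0 .$$

\begin{lemma}\label{lower}
For every orthogonal $T$,
$$\cE(N,M,T)\ge a+\frac85J-\frac85\int_1^\infty\sum_j\varepsilon_j(t)\pi_j(t)\,dt .$$
\end{lemma}

\begin{proof}
In (\ref{layer}), use $x_+\ge x$ for $\tau\le1$ and Lemma \ref{count} for $\tau>1$. This gives
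\begin{equation}\label{split}
\cE(N,M,T)\ge\sum_iA(s_i)-M+\int_1^\infty G\big(h(\sqrt\tau/b_1),\ldots,h(\sqrt\tau/b_N)\big)d\tau .
\end{equation}
For $x>0$ define
$$Z(x)=\begin{cases}x^2W^2,&xW\le1,\\[2pt]
1+\frac85\min\big(xW-1,\ \frac{10}{17}(x-1)\big),&xW>1.\end{cases}$$
Then $Z(x)\le x^2W^2$ and $\min(Z(x),1)=\min(x^2W^2,1)$. For $x\le1$ we have $EZ(x)=H(x)$. For $x>1$,
$$EZ(x)-\psi_1(x)=\frac45\cdot\frac{240}{289}\cdot\frac{(x-1)^2}x\le\frac23\cdot\frac{(x-1)^2}{x}=H(x)-\psi_1(x).$$
Hence $E\min(Z(x),\theta^2)\le\min(\psi_\theta(x),H(x))$.

Let $r_j(\tau)=P(Z(d_jR)>\tau)$ and $\bar r_i=\sum_jT_{ij}^2r_j$. Given $R$, apply Lemma \ref{jensen} to the variable that equals $d_jR$ with probability $T_{ij}^2$. Averaging over $R$, we get for all $\theta\ge1$
\begin{equation}\label{gain}
\int_1^{\theta^2}\big(\bar r_i(\tau)-h(\sqrt\tau/b_i)\big)d\tau\le A(s_i)-\sum_jT_{ij}^2A(d_j^2)=:\Delta_i .
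\end{equation}

In the integral in (\ref{split}), replace $h(\sqrt\tau/b_i)$ by $\bar r_i(\tau)$, one index at a time. At step $i$ the other arguments of $G$ are the tail functions of some independent variables. By (\ref{dG}), $\partial_iG=P(\Theta>\tau)$ for $\tau>1$, where $\Theta$ is the maximum of $1$ and the $M$-th largest of these variables. The change in the integral is thus the expectation of the left side of (\ref{gain}) at $\theta^2=\Theta$, which is at most $\Delta_i$. Since $\sum_iA(s_i)-M-\sum_i\Delta_i=a$, we obtain
$$\cE(N,M,T)\ge a+\int_1^\infty G(\bar r(\tau))\,d\tau\ge a+\int_1^\infty G(r(\tau))\,d\tau .$$
The last step holds because $(T_{ij}^2)$ is doubly stochastic and $G$ is Schur concave.

Substitute $\tau=1+\frac85(t-1)$. With $D=d_jR$ we have $p_j(t')=E(1-t'/D;\,D>t')$ and $f_j(t')=E(1/D;\,D>t')$. Therefore
$$r_j(\tau)=E(1-t/D;\,D>t')=p_j(t')+(t'-t)f_j(t')=p_j(t)-\varepsilon_j(t).$$
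The derivatives (\ref{dG}) are nondecreasing, so $G(r(\tau))\ge u(t)-\sum_j\varepsilon_j(t)\pi_j(t)$.
\end{proof}

\section{The case of independent coordinates}\label{sec-ind}
Put $\Gamma(t)=-u'(t)-u(t)$ and $K=\int_1^\infty(t-1)\Gamma(t)\,dt$.

\begin{lemma}\label{upper}
We have
\begin{equation}\label{gamma}
\Gamma(t)\ge\sum_j\big(f_j(t)-f_j(0)p_j(t)\big)\pi_j(t)\ge0 .
\end{equation}
Moreover, $J\le u(1)$ and $\cE(N,M,I)\le a+\frac23u(1)+4J-2K$.
\end{lemma}

\begin{proof}
Let $S=\{j:|Y_j|>t\}$ and $\bar u(t)=E(M-|S|)_+=u(t)-\sum_jp_j(t)+M$. Then
$$-u'=\sum_jf_j\pi_j,\qquad \bar u'=\sum_jf_j(1-\pi_j),\qquad\bar u(1)=u(1).$$
By (\ref{norm}), every set $S$ satisfies
$$|S|-M\le\sum_{j\in S}q_j(1),\qquad M-|S|\le\sum_{j\notin S}p_j(1).$$
Take expectations on the events $\{|S|>M\}$ and $\{|S|<M\}$ respectively. This gives
$$u(t)\le\sum_jq_j(1)p_j(t)\pi_j(t),\qquad\bar u(t)\le\sum_jp_j(1)q_j(t)(1-\pi_j(t)).$$
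The first bound and (\ref{ifr}) give (\ref{gamma}), and then $u(1)-J=\int_1^\infty\Gamma\ge0$.

For $t\le1$, (\ref{ifr}) gives $p_j(1)q_j(t)\le tf_j(t)$. The second bound then gives $\bar u\le t\bar u'$, so that $\bar u(t)\le tu(1)$ on $[0,1]$. Integration by parts gives $K=J-\int_1^\infty(t-1)u(t)\,dt$. By (\ref{layer}) and (\ref{defa}),
\[\cE(N,M,I)=a+\int_0^12t\bar u(t)\,dt+\int_1^\infty2tu(t)\,dt\le a+\frac23u(1)+4J-2K.\qedhere\]
\end{proof}

\begin{lemma}\label{u1}
$u(1)\le3a/e$.
\end{lemma}

\begin{proof}
Here $p_j$ and $q_j$ are evaluated at $1$. Let $\beta_j=1_{\{|Y_j|>1\}}$. By (\ref{norm}),
$$u(1)=\sum_jE\Big(\beta_j-p_j;\ \sum_l\beta_l>M\Big)=\sum_jp_jq_j\,P\Big(\sum_{l\ne j}\beta_l=M\Big).$$
Fix $j$ and write $p=p_j$, $q=q_j$. We first show that the last probability is at most $e^{-p}$.

The sum $\sum_{l\ne j}\beta_l$ has mean $M-p$. By a result of Hoeffding \cite[Corollary 2.1]{Hoe}, the expectation of any function of a sum of independent Bernoulli variables, with the mean of the sum fixed, attains its maximum at parameters that take at most one value other than $0$ and $1$. So it suffices to bound $\binom nr x^r(1-x)^{n-r}$, where $1\le r\le n$ and $nx=r-p$.

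For $r=n$ this equals $(1-p/n)^n\le e^{-p}$. For $r<n$, Pinsker's inequality bounds it by $m_re^{-2p^2/n}$, where $m_r=\binom nr(r/n)^r(1-r/n)^{n-r}$. The ratio
$$\frac{m_{r+1}}{m_r}=\Big(1+\frac1r\Big)^r\Big(1+\frac1{n-r-1}\Big)^{-(n-r-1)},\qquad 1\le r\le n-2,$$
increases with $r$. Hence $m_r\le m_1=m_{n-1}=(1-1/n)^{n-1}\le e^{-1+1/n}$. Since $(1-2p^2)/n\le1-p$ for $n\ge2$, we again get the bound $e^{-p}$.

By (\ref{defa}), it remains to show that $pqe^{q}\le3E(Y_j^2;|Y_j|\le1)$. Put $z=1/d_j$. Jensen's inequality and (\ref{ifr}) give
$$3E(Y_j^2;|Y_j|\le1)=f_j(0)\int_0^13t^2e^{-z^2t^2/2}dt\ge qe^{-0.3z^2}.$$
The function $\log p+q=\log h(z)+1-h(z)$ vanishes at $z=0$ and has derivative $-\lambda(z)(1-h(z))$. It therefore suffices to check that $\lambda(z)(1-h(z))\ge0.6z$. We use that $\lambda$ is increasing and $1-h$ is concave. On $[0,\frac12]$ we have $\lambda\ge0.79$ and $1-h\ge0.76z$. On $[\frac12,1]$ we have $\lambda\ge1$ and $1-h\ge0.68z$. On $[1,\infty)$ we have $\lambda\ge z$ and $1-h\ge0.68$.
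\end{proof}

\begin{lemma}\label{eps}
For $t>1$, $\ \frac95\varepsilon_j(t)\le(t-1)\big(f_j(t)-f_j(0)p_j(t)\big)$.
\end{lemma}

\begin{proof}
Put $z=t/d_j$ and $L=0.7(t-1)/d_j\le0.7z$. The claim is equivalent to
\begin{equation}\label{num}
1.26\,\Lambda\le\varphi(z)-\varphi(0)h(z),\qquad\mbox{where }\ \Lambda=\int_0^1\varphi(z+xL)\,dx-\varphi(z+L).
\end{equation}
We use the values $\varphi(0)=0.39894\ldots$, $\varphi(1)=0.24197\ldots$ and $h(1)=0.31731\ldots$

Let $z\le1$. Since $|\varphi'|\le\varphi(1)$, we have $1.26\Lambda\le0.63\varphi(1)L\le0.107z$. The right side of (\ref{num}) is concave on $[0,1]$, vanishes at $0$ and exceeds $0.115$ at $1$. So it is at least $0.115z$.

Let $z\ge1$. The right side of (\ref{num}) is $\varphi(z)(1-\lambda(0)/\lambda(z))\ge0.476\,\varphi(z)$. Put $v=zL+L^2/2$. Since $L^2/2\le7v/27$, for $x\in[0,1]$ we have
$$zxL+\frac{x^2L^2}2=vx-\frac{L^2}2x(1-x)\ge v(x-0.065)_+ .$$
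Consequently,
$$\frac\Lambda{\varphi(z)}\le0.065+\frac{1-(1+v)e^{-v}}v .$$
The last fraction is at most $0.31$. Indeed, $1-(1+v)e^{-v}-0.31v$ vanishes at $0$ and tends to $-\infty$. Its only local maximum in $(0,\infty)$ is at the larger root of $ve^{-v}=0.31$. This root exceeds $5/3$, so the value there is $1-0.31(1+v+1/v)<0$. Thus $1.26\Lambda\le0.4725\,\varphi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{eps} and (\ref{gamma}) give $\frac95\int_1^\infty\sum_j\varepsilon_j\pi_j\,dt\le K$. Hence, by Lemma \ref{lower},
$$\frac94\,\cE(N,M,T)\ge\frac94a+\frac{18}5J-2K .$$
Subtract the bound of Lemma \ref{upper}, and use $J\le u(1)\le3a/e$:
\[\frac94\,\cE(N,M,T)-\cE(N,M,I)\ge\frac54a-\frac23u(1)-\frac25J\ge\Big(\frac54-\frac{16}{5e}\Big)a\ge0 .\qedhere\]
\end{proof}

\noindent{\bf Remark.} Litvak and Tikhomirov \cite[Theorem 1.2]{LT} compare independent Gaussian variables with arbitrarily dependent variables that have the same marginals. For sums of squares, such a comparison must lose a factor of at least $6$. Take unit variances and $M=N-1$, and let $1-h(|\eta_i|)$ be the fractional part of $W+i/N$, with independent random signs. Each $\eta_i$ is standard Gaussian, and $E\min_i\eta_i^2\sim\pi/(6N^2)$ as $N\to\infty$. For independent variables the corresponding quantity is asymptotic to $\pi/N^2$. Our proof avoids this obstacle through Lemma \ref{count}, which uses the joint Gaussian law.

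\medskip
\noindent{\bf Remark.} Gao, Ji and Liu \cite{GJL} show that no basis increases the retained energy $\sum_j\sigma_j-\cE(N,M,T)$ by more than the factor $(1-e^{-M}M^M/M!)^{-1}$. As they point out, this gives no multiplicative bound for the error. The first term $a$ in Lemma \ref{lower} is the bound given by their threshold relaxation.

\medskip
\noindent{\bf Remark.} Since zero variances are allowed, Theorem \ref{main} also holds when $T\bY$ is replaced by the coefficients of $\bY$ in a finite Parseval frame, the error being the energy of the discarded coefficients.

\end{document}
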